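\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Many Proxy Controls: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two groups of noisy proxies can stand in for confounders that are not observed. \citet{D} proposes a doubly-robust estimator for the linear version of this problem. His main theorem states that it is uniformly root-$n$ consistent and asymptotically normal, with valid confidence intervals. We give a short, direct proof in which one expansion of a product of residuals handles the score, its Jacobian and the variance estimate together. The only limit theorems used are the law of large numbers and Lyapunov's theorem, and every restriction on the numbers of proxies and controls is removed. The argument also exposes a bias term that the original proof omits, so the printed statement needs correcting. Under hypotheses weaker than the original ones we obtain the expansion of the estimator with this term included. All the original conclusions follow once the bias is negligible and the residual treatment variance is bounded below. We show that neither condition can be dropped.
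\end{abstract}

\section{Introduction and Related Literature}

A researcher who cannot observe a confounder may still observe noisy measurements of it. If these split into two groups whose errors are unrelated, one group can serve as instruments for the other. The idea appears in linear form in \citet{G} and in nonparametric form in \citet{MGT}. Doubly-robust estimators for such models are developed by \citet{Cui} and, with non-unique nuisance functions, by \citet{B}.

\citet{D} studies linear models with many proxies. His Theorem 1 identifies the treatment effect and the number of confounders. His Theorem 2, which is our main subject, gives the limit distribution of a cross-fitted doubly-robust estimator for any nuisance estimates that converge at stated rates.\footnote{All our references and corrections are to the arXiv version of October 2021. There is also a working draft dated September 2022, whose theorems we have not examined.} The proof checks six conditions, including $L^q$ bounds, $L^2$ continuity and a second-derivative bound for a score with eight nuisance parameters. It then appeals to two general theorems of \citet{C}.

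We use neither those checks nor those theorems. Call an array negligible if its normalized sum and its root mean square both tend to zero in probability. An array is negligible if it is centered and small in $L^2$, or if it is $o(n^{-1/2})$ in $L^1$. Every error made in partialling out is a sum of terms of these two kinds. What remains is bilinear in two nuisance parameters, and its mean takes one line to compute. Because negligibility includes the root mean square, the same work covers the variance estimate.

The ingredients have precedents. Conditioning on the training folds is the basic device of \citet{C}. The closest argument is that of \citet{SP}, who expand a product of regression residuals and studentize it without higher moments of the estimation errors. Our Step 1 adapts their argument to linear projections. That the bias of a doubly-robust score is a product of two errors is well known; see \citet{RSR}. \citet{CNS} give a simpler general theorem than \citet{C}, for scalar functionals with a bounded Riesz representer, and no such bound is assumed here. Arguments that start from $L^2$ convergence of the estimated score, such as the variance argument in \citet{CS}, would retain one of the longest of Deaner's checks. In our proof the estimated score need not even be square integrable.

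In sum, we give a four-step proof of Deaner's Theorem 2 in corrected form, and we remove its restrictions on dimension. We do not prove the statement as printed, because it is false. Section 5 gives counterexamples and shows that the missing rate condition is sharp. For completeness we also prove the identification theorem. The proofs are in the appendix and rely on no result of \citet{D}.

\section{Model and Identification}

We observe an outcome $Y$, treatments $X$, proxies $V$ and $Z$, and controls $D$ that include a constant. The confounders $W$ are latent. All variables have finite second moments. For a random vector $H$, let $d_H$ be its length and $\Sigma_H=E[HH']$. We write $H\perp Q$ if $E[HQ']=0$. Put $T=(X',D')'$, and denote the residuals from population least squares on $D$ and on $T$ by
\[
\tilde H=H-\gamma_{H,0}'D,\qquad \bar H=H-\omega_{H,0}'T .
\]
Finally, let $F=(\tilde Z',\tilde X')'$ and $\Sigma=\Sigma_{\tilde X}$. The next four assumptions are Deaner's.

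\head{Assumption 1.1 (Linear model).} For errors $(\varepsilon,\upsilon)\perp(W,X,Z,D)$,
\[
Y=X'\beta_0+A_0W+L_0D+\varepsilon,\qquad V=B_0W+R_0D+\upsilon .
\]
\head{Assumption 1.2 (Relevance of $V$).} $\rank E[W\bar V']=d_W$.
\head{Assumption 1.3 (Relevance of $Z$).} $\rank E[W\bar Z']=d_W$.
\head{Assumption 1.4 (No collinearity).} $\Sigma$, $\Sigma_{\bar Z}$ and $\Sigma_D$ are invertible.

\begin{theorem}
Let Assumptions 1.1--1.4 hold. Consider the equations
\begin{equation}\label{mom}
E\big[\big(\tilde V-B(C,G)F\big)F'\big]=0,\qquad
E\big[\big(\tilde Y-\beta'\tilde X-A(C,G)F\big)F'\big]=0
\end{equation}
in a vector $\beta$ and matrices $A,B,C,G$ of sizes $1\times r$, $d_V\times r$, $r\times d_Z$, $r\times d_X$. For $d_W\le r\le d_V$ there is a solution with $\rank B=r$, and every such solution has $\beta=\beta_0$. There is no solution with $r<d_W$. Hence $\beta_0$ and $d_W$ are identified.
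\end{theorem}

The original statement reads $\rank B\le r$, but its proof uses $\rank B=r$. Equality is automatic when $r=d_W$. The appendix shows that it is needed in general.

\section{Estimation}

We recall Deaner's estimator. Let $\Gamma=E[\bar Z\bar V']$, and let $^+$ denote the Moore--Penrose inverse. The nuisance parameters $\xi_0$ and $\mu_0$ are given by
\begin{equation}\label{nuis}
E\big[F(\tilde Y-\beta_0'\tilde X-\xi_0'\tilde V)\big]=0,\qquad
\mu_0=E[\tilde X\tilde V']\big(\Gamma'\Sigma_{\bar Z}^{-1}\Gamma\big)^+\Gamma'\Sigma_{\bar Z}^{-1}.
\end{equation}
Any solution $\xi_0$ may be fixed; Deaner takes the one of least $\ell_1$ norm.\footnote{He writes both definitions using the coefficient $M_0$ from the regression of $\tilde V$ on $F$. They reduce to \eqref{nuis} because $E[FF']M_0'=E[F\tilde V']$ and the first $d_Z$ columns of $M_0$ form the matrix $\Gamma'\Sigma_{\bar Z}^{-1}$.} The score at the true parameters is
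\[
g=\tilde X(\tilde Y-\xi_0'\tilde V-\beta_0'\tilde X)-\mu_0\bar Z(\bar Y-\xi_0'\bar V).
\]
Put $\Omega=E[gg']$ and $\sigma^2=\Sigma^{-1}\Omega\Sigma^{-1}$, and let $\sigma$ be the symmetric square root.\footnote{The original theorem prints $\sigma$ for $\sigma^2$ and $\Sigma_X$ for $\Sigma_{\tilde X}$ in this formula. We use the quantity that its variance estimator estimates.}

Split $n$ i.i.d.\ observations into a fixed number $J$ of non-random folds $\mathcal I_j$ of sizes $n_j$. Let $\hat\xi_j,\hat\mu_j,\hat\gamma_{H,j},\hat\omega_{H,j}$ be any estimates computed from the data outside $\mathcal I_j$. For $i\in\mathcal I_j$ set $\hat H_i=H_i-\hat\gamma_{H,j}'D_i$, $\check H_i=H_i-\hat\omega_{H,j}'T_i$ and
\[
\hat g_i(\beta)=\hat X_i(\hat Y_i-\hat\xi_j'\hat V_i-\beta'\hat X_i)-\hat\mu_j\check Z_i(\check Y_i-\hat\xi_j'\check V_i).
\]
The estimates are
\begin{align*}
\hat\Sigma&=\frac1n\sum_i\hat X_i\hat X_i', &
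\hat\beta&=\hat\Sigma^+\frac1n\sum_i\hat g_i(0),\\
\hat\Omega&=\frac1n\sum_i\hat g_i(\hat\beta)\hat g_i(\hat\beta)', &
\hat\sigma^2&=\hat\Sigma^+\hat\Omega\hat\Sigma^+ .
\end{align*}
For $l\ne0$ the confidence interval for $l'\beta_0$ is $l'\hat\beta\pm\Phi^{-1}(1-\alpha/2)\sqrt{l'\hat\sigma^2l/n}$.

\section{Inference and Consistency}

At sample size $n$ the law of the data lies in a class $\mathcal P_n$. A limit holds \emph{uniformly} if it holds along every sequence $P_n\in\mathcal P_n$. The dimension $d_X$ is fixed and all other dimensions may vary freely. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|H\|_{L^2}=E[\|H\|^2]^{1/2}$. A \emph{linear form} in $H$ is a scalar $w'H$. The constants $K<\infty$ and $q>2$ below do not depend on $n$ or on the law.

\head{Assumption 4.1 (Second moments).} i. The $L^2$ norms of $\tilde X$, $\tilde Y$, $\beta_0'\tilde X$, $\xi_0'\tilde V$ and $\mu_0\bar Z$ are at most $K$. ii. $\|hk\|_{L^2}\le K\|h\|_{L^2}\|k\|_{L^2}$ for all linear forms $h$ in $H$ and $k$ in $Q$, where $(H,Q)$ is any of
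\[
(\tilde X,D),\ (\tilde Y,D),\ (\tilde V,D);\qquad
(\bar Z,T),\ (\bar Y,T),\ (\bar V,T);\qquad
(\tilde V,\tilde X),\ (\bar V,\bar Z),\ (\bar Y,\bar Z).
\]

\head{Assumption 4.2 (Accuracy of the nuisance estimates).} There are non-random sequences $\alpha_n,\delta_\mu,\delta_\xi,\delta_{\gamma,H},\delta_{\omega,H}$ tending to zero such that, with probability at least $1-\alpha_n$, for all $j$ and all vectors $w$,
\begin{gather*}
\|(\hat\mu_j-\mu_0)\Sigma_{\bar Z}^{1/2}\|\le\delta_\mu,\qquad
\|\Sigma_{\tilde V}^{1/2}(\hat\xi_j-\xi_0)\|\le\delta_\xi,\\
\|\Sigma_D^{1/2}(\hat\gamma_{H,j}-\gamma_{H,0})w\|\le\delta_{\gamma,H}\|\Sigma_{\tilde H}^{1/2}w\|\qquad(H=X,Y,V),\\
\|\Sigma_T^{1/2}(\hat\omega_{H,j}-\omega_{H,0})w\|\le\delta_{\omega,H}\|\Sigma_{\bar H}^{1/2}w\|\qquad(H=Z,Y,V).
\end{gather*}

\head{Assumption 4.3 (The true score and the treatment).} $E\|g\|^q\le K$, $\Omega\succeq I/K$, and $E\|\Sigma^{-1/2}\tilde X\|^4\le K$.

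\begin{theorem}
Let Assumptions 1.1--1.4 and 4.1--4.3 hold on $\mathcal P_n$, and suppose
\begin{equation}\label{rate}
\sqrt n\,\delta_{\gamma,X}(\delta_{\gamma,X}+\delta_{\gamma,Y}+\delta_{\gamma,V})\to0,\qquad
\sqrt n\,\delta_{\omega,Z}(\delta_{\omega,Y}+\delta_{\omega,V})\to0 .
\end{equation}
Put $b_n=\sum_j\frac{n_j}{n}(\hat\mu_j-\mu_0)\Gamma(\hat\xi_j-\xi_0)$. Then the following hold uniformly.
\begin{enumerate}
\item[(a)] $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\to_pI$, $\|b_n\|\le\delta_\mu\delta_\xi$ with probability tending to one, and
\begin{equation}\label{exp}
\sqrt n\,\hat\Sigma(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_ig_i+\sqrt n\,b_n+o_p(1).
\end{equation}
\item[(b)] If $\|\Sigma^{-1}\|=O(1)$, then $\hat\sigma^2-\sigma^2\to_p0$ and
$\sqrt n\,\sigma^{-1}(\hat\beta-\beta_0-\hat\Sigma^+b_n)\rightsquigarrow N(0,I)$.
\item[(c)] If in addition $\sqrt n\,b_n\to_p0$, as is the case when $\sqrt n\,\delta_\mu\delta_\xi\to0$, then $\hat\beta$ is root-$n$ consistent,
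\[
\sqrt n\,\sigma^{-1}(\hat\beta-\beta_0)\rightsquigarrow N(0,I),
\]
and the coverage of the confidence interval tends to $1-\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

The hypotheses of Deaner's Theorem 2 imply those of part (a). To show this we refer to his assumptions as D4.1--D4.3.
\begin{itemize}
\item D4.1.ii bounds $E[Y^2]$, $\|\Sigma_X\|$, $\|\Sigma_X^{1/2}\beta_0\|$, $\|\Sigma_{\tilde V}^{1/2}\xi_0\|$ and $\|\mu_0\Sigma_{\bar Z}^{1/2}\|$. This gives 4.1.i, since partialling out reduces second moments and $d_X$ is fixed.
\item D4.1.iii says that $E[HH'\mid Q]\preceq K^2\Sigma_H$ for our nine pairs. Then $E[h^2k^2]=E[E[h^2\mid Q]k^2]\le K^2E[h^2]E[k^2]$, which is 4.1.ii.
\item D4.2, with consistency, is 4.2 with the larger matrix $\Sigma_V$ in the bound on $\hat\xi_j$.
\item The score $g$ is a sum of five products. D4.3.i bounds three of them in $L^q$. D4.3.ii, with D4.1.ii, bounds the other two, $\tilde X\tilde Y$ and $\tilde X\tilde X'\beta_0$, and also bounds $E\|\Sigma^{-1/2}\tilde X\|^{2q}$. The lower bound on $\Omega$ is a hypothesis of his theorem. This gives 4.3.
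\item His first two rate conditions are \eqref{rate} with $\sqrt n+\sqrt{d_D}$ in place of $\sqrt n$.
\end{itemize}

Parts (b) and (c) contain all of his conclusions and add two conditions. The bound on $\Sigma^{-1}$ loses nothing, because those conclusions imply it. Indeed, if $\sqrt n(\hat\beta-\beta_0)$ is bounded in probability and $\sqrt n\,\sigma^{-1}(\hat\beta-\beta_0)\rightsquigarrow N(0,I)$, then projecting on the leading eigenvector of $\sigma$ shows $\|\sigma\|=O(1)$, while $\sigma^2\succeq\Sigma^{-2}/K$. By \eqref{exp}, the condition $\sqrt n\,b_n\to_p0$ is then necessary and sufficient for $\hat\beta$ to be asymptotically linear with influence function $\Sigma^{-1}g$. The original proof loses this term in its ``Condition 6'', where the expansion of the expected score omits $r^2(\mu-\mu_0)\Gamma(\xi-\xi_0)$.

We do not need his third rate condition, D4.1.iv, or the rest of D4.3. This matters in high dimensions. D4.1.iv asks that $E\|\Sigma_D^{-1/2}D\|^4=O(d_D)$, and D4.3.iii that $E\|\Sigma_{\bar Z}^{-1/2}\bar Z\|^{2q}=O(d_Z^2)$. By Jensen's inequality the left sides are at least $d_D^2$ and $d_Z^q$, so these conditions keep $d_D$ and $d_Z$ bounded. By contrast, 4.1.ii holds with $K=\sqrt3$ for Gaussian data of any dimension, by the Cauchy--Schwarz inequality.

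\section{Counterexamples}

One design shows that neither added condition follows from the original hypotheses. Let $W,s_1,\dots,s_4$ be independent and uniform on $\{-1,1\}$. For $0<t\le1$ set
\[
D=1,\qquad X=t(W+s_1),\qquad Z=tW+s_2,\qquad V=W+s_3,\qquad Y=s_4 .
\]
Then $\bar W=(W-s_1)/2$, $\bar Z=t\bar W+s_2$ and $\bar V=\bar W+s_3$. Assumptions 1.1--1.4 hold, and
\[
\beta_0=\xi_0=0,\quad \Gamma=t/2,\quad \mu_0=2,\quad \Sigma=2t^2,\quad g=2(ts_1-s_2)s_4,\quad \Omega=4(1+t^2).
\]
The matrix $\Sigma_T$ is diagonal, and each of $D,X,Y,V,\bar Z,\bar V$ is bounded by $2$ both before and after division by its $L^2$ norm. So D4.1 and D4.3 hold with constants free of $t$. Take $\hat\gamma_{H,j}$ and $\hat\omega_{H,j}$ equal to their true values. All three original rate conditions then hold for any $\delta_\mu,\delta_\xi\to0$.

First let $t=1$, $\hat\mu_j=2+\delta_\mu/2$ and $\hat\xi_j=\delta_\xi/2$. These satisfy D4.2, and $b_n=\delta_\mu\delta_\xi/8$. By Theorem 2(b),
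\[
\sqrt n\,\hat\beta-\frac{\sqrt n\,\delta_\mu\delta_\xi}{16+o_p(1)}\rightsquigarrow N(0,2).
\]
Thus $\sqrt n\,\hat\beta\rightsquigarrow N(0,2)$ if and only if $\sqrt n\,\delta_\mu\delta_\xi\to0$, and no weaker condition on these two rates can suffice. With $\delta_\mu=\delta_\xi=n^{-1/8}$ every original hypothesis holds, yet $\sqrt n\,\hat\beta\to_p\infty$ and the coverage tends to zero.

Next let $t=t_n\to0$ and take all the nuisance estimates to be exact. By Theorem 2(a), $t_n^2\sqrt n\,\hat\beta\rightsquigarrow N(0,1)$, so $\hat\beta$ is not root-$n$ consistent.

These examples concern the theorem, which allows arbitrary nuisance estimates. They make no claim about the particular reduced-rank and Lasso estimates that Deaner recommends.

\section{Conclusion}

The limit theory of the doubly-robust proxy control estimator follows from one expansion of a product of residuals and one exact formula for the bias. The numbers of proxies and controls matter only through the accuracy of the nuisance estimates. Besides the products of rates in \eqref{rate}, one must control the product of the errors in $\hat\mu_j$ and $\hat\xi_j$.

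\appendix
\section{Proofs}

Partialling out in Assumption 1.1 gives
\begin{equation}\label{part}
\tilde Y-\beta_0'\tilde X=A_0\tilde W+\varepsilon,\qquad
\tilde V=B_0\tilde W+\upsilon,\qquad \bar V=B_0\bar W+\upsilon .
\end{equation}
Hence $E[W\bar V']=\Sigma_{\bar W}B_0'$, and $B_0$ has full column rank by Assumption 1.2.

\begin{proof}[Proof of Theorem 1]
This is Deaner's argument, shortened by regressing directly on $F$. The matrix $\Sigma_F$ is invertible by Assumption 1.4. Let $(C_0,G_0)=E[\tilde WF']\Sigma_F^{-1}$. Since $\bar Z$ is the residual of $\tilde Z$ on $\tilde X$, we have $E[W\bar Z']=C_0\Sigma_{\bar Z}$, so $C_0$ has full row rank. By \eqref{part}, the equations \eqref{mom} are equivalent to
\[
(BC,\,BG)=(B_0C_0,\,B_0G_0),\qquad (AC,\,AG+\beta')=(A_0C_0,\,A_0G_0+\beta_0').
\]
Every solution has $r\ge\rank B\ge\rank(B_0C_0)=d_W$. For $d_W\le r\le d_V$ we get a solution by taking $\beta=\beta_0$, extending $B_0$ to $r$ independent columns, and padding $A_0,C_0,G_0$ with zeros. Finally, choose $\Lambda$ with $C_0\Lambda=G_0$. Every solution satisfies
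\[
B(G-C\Lambda)=0,\qquad \beta_0'-\beta'=A(G-C\Lambda),
\]
so $\rank B=r$ forces $\beta=\beta_0$.
\end{proof}

Without the rank condition, $r=d_W+1$ admits every $\beta$. Take $B=(B_0,0)$ and $A=(A_0,1)$, and append the rows $0$ to $C_0$ and $\beta_0'-\beta'$ to $G_0$.

\begin{lemma}
A solution $\xi_0$ of \eqref{nuis} exists. For any solution, $e=\tilde Y-\beta_0'\tilde X-\xi_0'\tilde V$ satisfies $e\perp(X,Z,D)$ and $e=\bar Y-\xi_0'\bar V$. Thus $g=(\tilde X-\mu_0\bar Z)e$ has mean zero. Moreover $\mu_0\Gamma=E[\tilde X\tilde V']$.
\end{lemma}

\begin{proof}[Proof of Lemma 1]
The equation $\xi'B_0=A_0$ is solvable, and by \eqref{part} its solutions satisfy \eqref{nuis}. For any solution of \eqref{nuis}, $e$ is orthogonal to $F$ and $D$, hence to $(X,Z,D)$. It therefore equals its own residual on $T$, which is $\bar Y-\xi_0'\bar V$.

By \eqref{part}, $\Gamma=E[\bar ZW']B_0'$ and $E[\tilde X\tilde V']=E[\tilde XW']B_0'$. Since $E[\bar ZW']$ has a left inverse, the rows of $E[\tilde X\tilde V']$ lie in the row space of $\Gamma$. With $M=\Gamma'\Sigma_{\bar Z}^{-1}\Gamma$, the matrix $M^+M$ is the orthogonal projection on that space. So $\mu_0\Gamma=E[\tilde X\tilde V']M^+M=E[\tilde X\tilde V']$.
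\end{proof}

Now fix a sequence $P_n\in\mathcal P_n$. For an array $a=(a_i)_{i\le n}$ define two seminorms,
\[
\|a\|_n=\Big(\frac1n\sum_i\|a_i\|^2\Big)^{1/2},\qquad
[a]_n=\Big\|\frac1{\sqrt n}\sum_ia_i\Big\|+\|a\|_n .
\]
Write $a_i\approx c_i$ if $[a-c]_n\to_p0$. Such relations can be added and chained. For vectors and matrices of fixed size they can be checked entry by entry.

For a quantity indexed by $i$, let $E_*$ be its expectation given the data outside the fold of $i$, and let $\|\cdot\|_*$ be the corresponding $L^2$ norm. Under $E_*$ the nuisance estimates are constants and observation $i$ has law $P_n$. All $O(\cdot)$ and $o(\cdot)$ bounds below are non-random and uniform in $i$.

\begin{lemma}
Let $a_i$ be a function of observation $i$ and the data outside its fold. Then $a_i\approx0$ if either (i) $E_*a_i=0$ and $\|a_i\|_*=o(1)$, or (ii) $E_*\|a_i\|=o(n^{-1/2})$.
\end{lemma}

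\begin{proof}[Proof of Lemma 2]
In case (i), say $\|a_i\|_*\le\epsilon_n\to0$. The terms in one fold are conditionally independent and centered, so their sum has second moment at most $n\epsilon_n^2$. Hence $[a]_n$ has mean at most $(J+1)\epsilon_n$. In case (ii), $[a]_n\le2n^{-1/2}\sum_i\|a_i\|$, because the $\ell_2$ norm is at most the $\ell_1$ norm, and this bound has mean $o(1)$. In both cases apply Markov's inequality.
\end{proof}

We use two classical facts about arrays of fixed dimension that are i.i.d.\ within rows. With bounded moments of some order above one, the sample mean minus its expectation is $o_p(1)$ (the law of large numbers). With mean zero, identity covariance and bounded moments of some order above two, the sum divided by $\sqrt n$ converges in law to $N(0,I)$ (Lyapunov's theorem).

\begin{proof}[Proof of Theorem 2]
Whenever the estimates for fold $j$ violate a bound in Assumption 4.2, replace them by the true values. They remain functions of the data outside the fold, and with probability at least $1-\alpha_n$ nothing changes. So we may assume that the bounds always hold. We drop the subscript $j$, and write $\Delta_\mu=\hat\mu-\mu_0$ and $\Delta_\xi=\hat\xi-\xi_0$. Note that $\|w'\bar H_i\|_*\le\|w'\tilde H_i\|_*$, since $T$ contains $D$.

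\head{Step 1: Errors in partialling out are negligible.}
Let $h_i$ and $k_i$ each be a linear form in one of $\tilde X_i,\tilde Y_i,\tilde V_i$, with $\|h_i\|_*,\|k_i\|_*=O(1)$. The coefficients may depend on the data outside the fold. Substituting the estimated residuals changes them to $h_i+u_i$ and $k_i+v_i$, where $u_i,v_i$ are linear forms in $D_i$. By Assumption 4.2, $\|u_i\|_*=O(\delta_1)$ and $\|v_i\|_*=O(\delta_2)$, where $\delta_1,\delta_2$ are the rates for the two variables concerned. Now
\[
(h_i+u_i)(k_i+v_i)-h_ik_i=(h_iv_i+k_iu_i)+u_iv_i .
\]
The bracket on the right has conditional mean zero, because residuals are orthogonal to $D_i$. Its $\|\cdot\|_*$ norm is $o(1)$ by 4.1.ii. Also $E_*|u_iv_i|=O(\delta_1\delta_2)$ by Cauchy--Schwarz. So Lemma 2 gives
\begin{equation}\label{prod}
(h_i+u_i)(k_i+v_i)\approx h_ik_i\qquad\text{if }\sqrt n\,\delta_1\delta_2\to0 .
\end{equation}
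The same argument applies to forms in $\bar Z_i,\bar Y_i,\bar V_i$, with $T_i$ in place of $D_i$.

Each entry of $\hat g_i(\beta_0)$ is a sum of five such products. Their factors have bounded norm by 4.1.i and 4.2, and the five products of rates are those in \eqref{rate}. Using the two expressions for $e$ in Lemma 1, we get
\[
\hat g_i(\beta_0)\approx\tilde X_i(e_i-\tilde V_i'\Delta_\xi)-\hat\mu\bar Z_i(e_i-\bar V_i'\Delta_\xi)=g_i+\rho_i,
\]
where
\[
\rho_i=\hat\mu\bar Z_i\bar V_i'\Delta_\xi-\tilde X_i\tilde V_i'\Delta_\xi-\Delta_\mu\bar Z_i(\bar Y_i-\xi_0'\bar V_i).
\]

\head{Step 2: The bias.}
The last three pairs in 4.1.ii give $\|\rho_i\|_*=O(\delta_\mu+\delta_\xi)$. By Lemma 1,
\[
m_i:=E_*\rho_i=\hat\mu\Gamma\Delta_\xi-\mu_0\Gamma\Delta_\xi=\Delta_\mu\Gamma\Delta_\xi .
\]
The average of the $m_i$ is $b_n$. For unit $w$ we have $|w'm_i|\le\|w'\Delta_\mu\bar Z_i\|_*\|\bar V_i'\Delta_\xi\|_*\le\delta_\mu\delta_\xi$. Lemma 2(i), applied to $\rho_i-m_i$, now yields
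\begin{equation}\label{key}
\hat g_i(\beta_0)\approx g_i+m_i,\qquad \|m_i\|\le\delta_\mu\delta_\xi .
\end{equation}

\head{Step 3: The expansion.}
Let $S_i=\Sigma^{-1/2}\tilde X_i$ and $\hat S_i=\Sigma^{-1/2}\hat X_i$. By \eqref{prod}, $\hat S_i\hat S_i'\approx S_iS_i'$. Since $E[S_iS_i']=I$, $E\|S_i\|^4\le K$ and $\|\Sigma\|=O(1)$, it follows that
\begin{equation}\label{jac}
\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\to_pI,\qquad \|\hat X\hat X'\|_n=O_p(1).
\end{equation}
So with probability tending to one $\hat\Sigma$ is invertible, and then $\hat\Sigma(\hat\beta-\beta_0)=n^{-1}\sum_i\hat g_i(\beta_0)$. Summing \eqref{key} proves (a).

\head{Step 4: Normality and the variance.}
Let $\|\Sigma^{-1}\|=O(1)$. Then the eigenvalues of $\Sigma$, $\Omega$ and $\sigma^2$ are bounded above and away from zero, and $\hat\Sigma^+-\Sigma^{-1}\to_p0$. By (a),
\[
\sqrt n\,\sigma^{-1}(\hat\beta-\beta_0-\hat\Sigma^+b_n)=\frac1{\sqrt n}\sum_i\sigma^{-1}\Sigma^{-1}g_i+o_p(1),
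\]
which converges in law to $N(0,I)$ by Lyapunov's theorem. In particular $\hat\beta-\beta_0\to_p0$. As $\hat g_i(\hat\beta)=\hat g_i(\beta_0)-\hat X_i\hat X_i'(\hat\beta-\beta_0)$, \eqref{key} and \eqref{jac} give
\[
\tau:=\|\hat g(\hat\beta)-g\|_n\le o_p(1)+\delta_\mu\delta_\xi+\|\hat X\hat X'\|_n\|\hat\beta-\beta_0\|=o_p(1).
\]
By Cauchy--Schwarz, $\|\hat\Omega-n^{-1}\sum_ig_ig_i'\|\le\tau(\tau+2\|g\|_n)=o_p(1)$. The law of large numbers, with moments of order $q/2$, then gives $\hat\Omega-\Omega\to_p0$. Hence $\hat\sigma^2-\sigma^2\to_p0$, proving (b).

If also $\sqrt n\,b_n\to_p0$, the centering term can be dropped, which gives normality and root-$n$ consistency. The statistic $\sqrt n\,l'(\hat\beta-\beta_0)/\|\sigma l\|$ is the inner product of $\sqrt n\,\sigma^{-1}(\hat\beta-\beta_0)$ with a non-random unit vector. By compactness of the unit sphere it converges in law to $N(0,1)$. Since $l'\hat\sigma^2l/\|\sigma l\|^2\to_p1$, the coverage tends to $1-\alpha$. This proves (c).
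\end{proof}

\end{document}
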